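\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\X}{\mathbb{X}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\begin{frontmatter}

\title{A short convexity proof of the characterization of indicator variograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Emery, Lantu\'ejoul, Mery and Maleki characterized the variograms of indicator random fields with constant mean as the mixtures of mappings $\frac{1}{2\pi}\arccos\rho$, where $\rho$ is a correlation function. We give a short proof for any set of points, the mixture being taken over an arbitrary probability space. It rests on convexity and on a random hemisphere, and it involves no Gaussian random field. The original statement mixes over the half-line. We recover this form under the convention used in the original proof, namely that the sample space of the field is an interval. An example shows that, without the convention, the ``only if'' part of the half-line statement is false on every uncountable set.
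\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

\subsection{Indicator Variograms and Their Representation}

A random subset of a nonempty set $\X$ can be described by its indicator, a random field $Z$ with values in $\{0,1\}$. The field is \emph{first-order stationary} if $\mathbb{E}\{Z(x)\}$ does not depend on $x$. Its variogram is then half a probability of disagreement:
\begin{equation}
\label{eq:def}
g(x,y)=\tfrac12\operatorname{var}\{Z(x)-Z(y)\}=\tfrac12\,P\{Z(x)\neq Z(y)\},\quad x,y\in\X.
\end{equation}
In this paper, an \emph{indicator variogram} is always the variogram of a first-order stationary indicator field. A \emph{correlation function} is a symmetric positive semidefinite mapping on $\X\times\X$ with unit diagonal.

Recognizing indicator variograms is an old problem in telecommunications and geostatistics \cite{McMillan1955,Matheron1989}. The main theorem of Emery et al.\ \cite[Theorem~1]{ELMM} identifies them with the mappings
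\begin{equation}
\label{eq:half}
g(x,y)=\frac1{2\pi}\int_0^{+\infty}\arccos\rho_\omega(x,y)\,F({\rm d}\omega),\quad x,y\in\X,
\end{equation}
in which the $\rho_\omega$ are correlation functions and $F$ is a distribution function on the half-line. The integral is a Lebesgue--Stieltjes integral, so $\omega\mapsto\rho_\omega(x,y)$ is understood to be $F$-measurable for each pair $(x,y)$.

\subsection{The Need for Another Proof}

To realize a mapping of the form (\ref{eq:half}), the authors of \cite{ELMM} construct one Gaussian random field for each value of the parameter, select one of them at random, threshold it, and apply the arccosine formula conditionally on the selection. We show that this construction can be skipped. Indicator variograms form a compact convex set, so it is enough to treat one correlation function on finitely many points, which is a matter of plane geometry.

In the other direction, the parameter $\omega$ is the outcome on which the field depends. It ranges over the half-line because of a convention, made in \cite[Appendix~A]{ELMM}, that the sample space is an interval. This convention is presented there as costing no generality. It turns out to be a real restriction.

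\subsection{Aims and Scope}

Our subject is Theorem~1 of \cite{ELMM}; the results of that paper on madograms are not considered. No structure is assumed on $\X$. We prove the equivalence with no further hypothesis when the mixture is over an arbitrary probability space (Theorem~\ref{thm:main}). For the half-line form (\ref{eq:half}), we prove the ``if'' part unconditionally and the ``only if'' part under the convention just mentioned (Theorem~\ref{thm:half}). The latter part cannot be proved unconditionally, because it is false in that generality (Example~\ref{ex:nugget}).

Section~\ref{sec:known} credits the earlier work on which the argument draws. Section~\ref{sec:main} states the results and Section~\ref{sec:example} gives the counterexample. Section~\ref{sec:discussion} compares the proofs and Section~\ref{sec:conclusions} concludes. The textbook facts that we use are listed in \ref{app:background}, and all proofs are in \ref{app:proofs}.

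\section{Review of Known Results}
\label{sec:known}

The results of this section are recalled for attribution. None of them is assumed in our proofs.

\subsection{Finite Sets of Points}

Two jointly Gaussian standard variables with correlation $\rho$ have opposite signs with probability $\frac1\pi\arccos\rho$. This formula goes back to Sheppard \cite{Sheppard1899}, and it enters \cite{ELMM} through McMillan \cite{McMillan1955}. Its geometric form is the random hyperplane argument of Goemans and Williamson \cite{GW1995}, which we borrow.

On a finite set, indicator variograms form a polytope \cite{Lachieze2013}, which is a multiple of the cut polytope \cite{DezaLaurent1997}. Nesterov \cite{Nesterov1998} showed, in an equivalent normalization, that a linear form has the same maximum over this polytope as over the matrices $\frac1{2\pi}\arccos\rho$; see also \cite{Ageron2021}. This is the finite case of the characterization, in dual form.

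\subsection{Arbitrary Sets of Points}

McMillan \cite{McMillan1955} and Shepp \cite{Shepp1967} characterized the covariances of two-valued processes by the corner-positive inequalities, each of which involves finitely many points. On an arbitrary set, this criterion follows from the Kantorovich extension theorem and the Riesz--Markov theorem \cite{Lachieze2013,LM2015}. Other codomains are studied in \cite{EL2026}. Passing from finite subsets to the whole set by compactness is also classical for embeddings into $L^p$ \cite{BDK1966,DezaLaurent1997}.

Closedness and convexity of the set of indicator variograms are stated in \cite[Proposition~3]{ELMM}, where closedness is deduced from the corner-positive criterion. These properties are not used there to prove the characterization. Here they are obtained directly and carry the proof.

\section{Main Results}
\label{sec:main}

In this section, $\X$ is any nonempty set.

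\subsection{Mixtures over a Probability Space}

\begin{theorem}
\label{thm:main}
For $g:\X\times\X\to[0,+\infty)$ to be an indicator variogram, it is necessary and sufficient that
\begin{equation}
\label{eq:mix}
g(x,y)=\frac1{2\pi}\int_\Omega\arccos\rho_\omega(x,y)\,P({\rm d}\omega),\quad x,y\in\X,
\end{equation}
for some probability space $(\Omega,\mathcal A,P)$ and some correlation functions $\rho_\omega$ such that $\omega\mapsto\rho_\omega(x,y)$ is measurable for all $x,y$. The indicator field can then be chosen with mean $\frac12$.
\end{theorem}

The same argument yields Proposition~3 and Corollary~1 of \cite{ELMM}.

\begin{corollary}
\label{cor:hull}
Under pointwise convergence, the indicator variograms form a compact convex set. This set is the closed convex hull of the mappings $\frac1{2\pi}\arccos\rho$, with $\rho$ a correlation function.
\end{corollary}

\subsection{Mixtures over the Half-Line}

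By (\ref{eq:def}), an indicator variogram is a semi-distance on $\X$.

\begin{definition}
An indicator variogram $g$ is \emph{metrically separable} if there is a countable set $D\subset\X$ such that $\inf_{y\in D}g(x,y)=0$ for every $x\in\X$.
\end{definition}

An interval used as a sample space is understood to carry a Borel probability measure, possibly completed.

\begin{theorem}
\label{thm:half}
The following statements hold.
\begin{enumerate}
\item Every mapping of the form (\ref{eq:half}) is an indicator variogram.
\item An indicator variogram is metrically separable exactly when it is the variogram of a first-order stationary indicator field whose sample space is an interval. In that case, it has the form (\ref{eq:half}).
\end{enumerate}
\end{theorem}

\begin{remark}
Metric separability is automatic if $\X$ is countable. It also holds if $\X$ is a separable metric space, such as a Euclidean space or a sphere, and $g$ is continuous. In these cases, Theorem~1 of \cite{ELMM} holds as printed.
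\end{remark}

\section{An Example on Uncountable Sets}
\label{sec:example}

The following model belongs to the family with a partial nugget effect described in \cite[Example~9]{ELMM}.

\begin{example}
\label{ex:nugget}
Let $\X$ be uncountable and fix $o\in\X$. The mapping
\begin{equation*}
g(x,y)=\begin{cases}
0&\text{if }x=y,\\
1/8&\text{if }x\neq y\text{ and }o\in\{x,y\},\\
3/16&\text{otherwise}
\end{cases}
\end{equation*}
is an indicator variogram, but it has no representation of the form (\ref{eq:half}).
\end{example}

Together with Theorem~\ref{thm:half}, this shows that (\ref{eq:half}) describes all the indicator variograms on $\X$ precisely when $\X$ is countable.

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with Earlier Arguments}

The necessity part of Theorem~\ref{thm:main} is the rank-one argument of \cite{ELMM}, written more directly. The simplification concerns the rest.
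\begin{enumerate}
\item The family of Gaussian fields $Y_t$, the random index $T$, the conditioning and the cited arccosine formula are no longer needed. The only computation left is the length of an arc.
\item For $Y_T(x)$ to be a random variable, the fields $Y_t$ have to be chosen measurably in $t$. Constructing them one at a time, as in \cite{ELMM}, does not ensure this, so a further argument is required. Our proof integrates only the given numbers $\arccos\rho_\omega(x,y)$, and the question does not arise.
\item The passage to the half-line uses a ternary expansion in place of the theorems of Doob and Rokhlin.
\item Corollary~\ref{cor:hull} comes with the proof and does not need the corner-positive criterion.
\end{enumerate}
Sufficiency could also be assembled from Nesterov's identity and the corner-positive criterion. That route requires the extension of positive functionals and the Riesz--Markov theorem, which we avoid.

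Our one general tool is the compactness of the set of laws of two-valued fields, that is, Kolmogorov's theorem for such fields together with Tychonoff's theorem. Some existence result of this kind is unavoidable: with $\rho_\omega(x,y)=\mathsf 1_{x=y}$, the theorem already produces pairwise independent fair coins indexed by $\X$. The Gaussian construction keeps the advantage of being explicit, and thus of providing a simulation algorithm.

\subsection{Two Notions of Separability}

The interval convention is justified in \cite{ELMM} by the existence of separable versions in the sense of Doob \cite{Doob1953}. However, passing to a version leaves the variogram unchanged, while Theorem~\ref{thm:half} shows that the convention is a condition on the variogram. For $\X=\mathbb R$, the field of Example~\ref{ex:nugget} has a version that is separable in Doob's sense, yet its law cannot be realized on an interval.

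Metric separability is not necessary for (\ref{eq:half}). On an uncountable set, the pure nugget model $\frac14\mathsf 1_{x\neq y}$ has the form (\ref{eq:half}) without being metrically separable. This is why the first statement of Theorem~\ref{thm:half} must allow general sample spaces.

\section{Conclusions}
\label{sec:conclusions}

The characterization of indicator variograms follows from three observations. Every realization of an indicator field gives a mapping $\frac1{2\pi}\arccos\rho$. Every such mapping is realized on finite sets by a random hemisphere. Finally, a compact convex set contains the averages of its elements. The argument applies to any set of points if the mixing space is left free, and the half-line suffices for metrically separable variograms. We have not determined which of the remaining indicator variograms have the form (\ref{eq:half}).

\appendix

\section{Background}
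\label{app:background}

\subsection{Laws of Indicator Fields}
\label{app:laws}

Let $\mathcal C$ be the algebra of subsets of $\{0,1\}^{\X}$ that depend on finitely many coordinates. The \emph{law} of an indicator field $Z$ is the point $(P\{Z\in C\})_{C\in\mathcal C}$ of the cube $[0,1]^{\mathcal C}$. This cube is compact in the product topology, by Tychonoff's theorem. By Kolmogorov's extension theorem, the laws are exactly the points $\mu$ such that $\mu(\{0,1\}^{\X})=1$ and $\mu(C\cup C')=\mu(C)+\mu(C')$ for disjoint $C,C'\in\mathcal C$. These are closed affine conditions, so \emph{the laws form a compact convex set}. Both theorems can be found in \cite{Dudley2002}.

\subsection{Other Standard Facts}

A closed convex subset of a finite-dimensional space is an intersection of closed half-spaces. The angle between unit vectors satisfies the triangle inequality. The space $L^1$ of a Borel probability measure on an interval, completed or not, is separable. The last two facts play no part in Theorem~\ref{thm:main}.

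\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{Necessity.} Let $Z$ be a first-order stationary indicator field on $(\Omega,\mathcal A,P)$ with variogram $g$. As in \cite{ELMM}, put
\begin{equation*}
\rho_\omega(x,y)=(2Z(x,\omega)-1)(2Z(y,\omega)-1).
\end{equation*}
This is a correlation function of rank one, measurable in $\omega$. Its arccosine is $\pi$ if $Z(x,\omega)\neq Z(y,\omega)$ and $0$ otherwise, so (\ref{eq:mix}) is just (\ref{eq:def}).

\smallskip
\noindent\textit{Sufficiency.} Let $\G$ be the set of variograms of indicator fields on $\X$ with mean $\frac12$. The laws of these fields form a closed convex subset of the compact set of all laws (\ref{app:laws}), and (\ref{eq:def}) is a continuous affine function of the law. Hence $\G$ is convex and compact under pointwise convergence. So is the set $\G_S$ of restrictions of its members to $S\times S$, for any finite $S\subset\X$.

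Fix $S$ and $\omega$. Since $\rho_\omega$ is a correlation function, there are unit vectors $v_x$, $x\in S$, in some $\mathbb R^N$ with $N\geq2$, such that $\langle v_x,v_y\rangle=\rho_\omega(x,y)$. For $x\notin S$, let $v_x$ be any unit vector. Take $U$ uniform on the unit sphere and set
\begin{equation*}
Z(x)=\mathsf 1_{\langle U,v_x\rangle>0},\quad x\in\X.
\end{equation*}
This field has mean $\frac12$. Given $x,y\in S$, project $U$ onto a plane through the origin that contains $v_x$ and $v_y$. By rotation invariance, the direction of the projection is uniform on the circle. The variables $Z(x)$ and $Z(y)$ indicate whether it falls in two half-circles that are offset by the angle $\theta=\arccos\rho_\omega(x,y)$. They disagree on two arcs of length $\theta$, hence with probability $\theta/\pi$. Thus the restriction of $\frac1{2\pi}\arccos\rho_\omega$ to $S\times S$ belongs to $\G_S$, for every $\omega$.

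The set $\G_S$ is defined by non-strict affine inequalities, and these are preserved by integration against $P$. So the restriction of the mapping $g$ in (\ref{eq:mix}) belongs to $\G_S$ too. In other words, $g$ agrees on each finite set with a member of $\G$. Since $\G$ is closed, $g\in\G$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hull}]
By Theorem~\ref{thm:main}, the set of indicator variograms is the compact convex set $\G$, and it contains every $\frac1{2\pi}\arccos\rho$. The closed convex hull $\mathcal H$ of these mappings is therefore a compact convex subset of $\G$. The last paragraph of the previous proof, with $\mathcal H$ in place of $\G$, shows that $\mathcal H$ contains every mapping (\ref{eq:mix}). Hence $\mathcal H=\G$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:half}]
The first statement is a special case of Theorem~\ref{thm:main}.

For the second, let $Z$ be a first-order stationary indicator field with variogram $g$. One has $2g(x,y)=\|Z(x)-Z(y)\|_{L^1}$. If the sample space is an interval, then $L^1$ and all its subsets are separable, so $g$ is metrically separable.

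Conversely, let $x_1,x_2,\ldots$ be dense for $g$, with repetitions allowed. We use the standard coding
\begin{equation*}
T=1+\sum_{n\geq1}3^{-n}Z(x_n),
\end{equation*}
and denote the distribution function of $T$ by $F$. Each $Z(x_n)$ is a ternary digit of $T$, hence a Borel function of $T$. Given $x\in\X$, choose $n_k$ with $g(x,x_{n_k})\leq2^{-k}$. By (\ref{eq:def}) and the Borel--Cantelli lemma, $Z(x)=\lim_kZ(x_{n_k})$ almost surely. Therefore $Z(x)=z(x,T)$ almost surely, for some Borel function $z(x,\cdot):(0,+\infty)\to\{0,1\}$. Now $z$ is an indicator field on the sample space $((0,+\infty),F)$ with the same law as $Z$. The necessity part of Theorem~\ref{thm:main}, applied to $z$, gives (\ref{eq:half}).
\end{proof}

The next lemma is needed only for Example~\ref{ex:nugget}.

\begin{lemma}
\label{lem:angles}
Let $v_0,\ldots,v_n$ be unit vectors in $\mathbb R^N$, with $n\geq1$ and $N\geq2$, and let $\theta_{k\ell}=\arccos\langle v_k,v_\ell\rangle$. Then
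\begin{equation}
\label{eq:angles}
\frac1{n^2}\sum_{k=1}^n\sum_{\ell=1}^n\theta_{k\ell}\leq\sqrt2\,\theta_{01}+\frac2n\sum_{k=1}^n|\theta_{0k}-\theta_{01}|.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:angles}]
For $k\geq1$, write $v_k=(\cos\theta_{0k})\,v_0+(\sin\theta_{0k})\,u_k$, where $u_k$ is a unit vector orthogonal to $v_0$. Put $\alpha=\theta_{01}$ and $w_k=(\cos\alpha)\,v_0+(\sin\alpha)\,u_k$. The angle between $v_k$ and $w_k$ is $|\theta_{0k}-\alpha|$.

Let $s=\frac12\|u_k-u_\ell\|\in[0,1]$. Since $\|w_k-w_\ell\|=2s\sin\alpha$ and the sine is concave on $[0,\pi]$, the angle between $w_k$ and $w_\ell$ is
\begin{equation*}
2\arcsin(s\sin\alpha)\leq2\arcsin(\sin(s\alpha))\leq2s\alpha.
\end{equation*}
The triangle inequality now gives
\begin{equation*}
\theta_{k\ell}\leq\alpha\,\|u_k-u_\ell\|+|\theta_{0k}-\alpha|+|\theta_{0\ell}-\alpha|.
\end{equation*}
Average over $1\leq k,\ell\leq n$. The average of $\|u_k-u_\ell\|^2$ is $2-2\|\frac1n\sum_ku_k\|^2\leq2$. By the Cauchy--Schwarz inequality, the average of $\|u_k-u_\ell\|$ is at most $\sqrt2$, and (\ref{eq:angles}) follows.
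\end{proof}

\begin{proof}[Proof of Example \ref{ex:nugget}]
Let $B(o)=0$, and let the $B(x)$, $x\neq o$, be independent Bernoulli variables with mean $\frac14$. Toss one independent fair coin to choose between $Z=B$ and $Z=1-B$. Then $Z$ has mean $\frac12$. Its values at two distinct points disagree with probability $\frac14$ if one of the points is $o$, and with probability $2\cdot\frac14\cdot\frac34=\frac38$ otherwise. So its variogram is $g$.

Suppose that $g$ has the form (\ref{eq:half}), and fix $n\geq1$. For $x\neq o$, let $f_x(\omega)=\arccos\rho_\omega(o,x)$. The separable space $L^1(F)$ is covered by countably many sets of diameter at most $1/n$. Since $\X$ is uncountable, one of them contains $f_{x_1},\ldots,f_{x_n}$ for some distinct points $x_1,\ldots,x_n$ other than $o$.

Put $x_0=o$. For each $\omega$, the matrix $[\rho_\omega(x_k,x_\ell)]_{k,\ell=0}^n$ is a Gram matrix of unit vectors in $\mathbb R^{n+1}$. Hence (\ref{eq:angles}) holds with $\theta_{k\ell}=\arccos\rho_\omega(x_k,x_\ell)$. The integral of $\theta_{k\ell}$ against $F$ is $2\pi g(x_k,x_\ell)$, so integrating (\ref{eq:angles}) gives
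\begin{equation*}
\Bigl(1-\frac1n\Bigr)\frac{3\pi}8\leq\sqrt2\,\frac\pi4+\frac2n.
\end{equation*}
Letting $n$ tend to infinity yields $3\leq2\sqrt2$, which is false.
\end{proof}

\end{document}
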